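# Personalized Federated Learning with Coalition Stability: Optimal Convex Rates and Their Price in Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning (PFL) is usually judged by its average risk, so gains in one latent context can conceal negative transfer in another. We call a personalization rule *$(\alpha,\varepsilon)$-stable* if no single model beats the personalized models by more than $\varepsilon$ on more than an $\alpha$ fraction of the clients. We consider convex losses on a bounded domain with sub-exponential gradients, and $n\ge\mathrm{polylog}(1/\alpha)$ samples per client. Client distributions are otherwise arbitrary.

For every $h$ above an absolute constant, our algorithm *CSPFL* is stable with $\varepsilon=h\sqrt{\log(1/\alpha)/n}$. Its running time and number of training clients are $\mathrm{poly}(d,n)\,\alpha^{-O(\log n/\log h)}$ in dimension $d$. Constant $h$ gives the minimax rate, and $h=n^{0.01}$ gives fully polynomial time. Over an explicit range of parameters, every statistical query algorithm needs complexity $\alpha^{-\Omega(\log n/\log(h\log n))}$. In that model, our exponent is thus optimal for $h\ge\log n$, and the minimax rate cannot be reached at polynomial cost. For strongly convex losses, we attain the optimal rate $\log(1/\alpha)/(\mu n)$ in quasi-polynomial time.

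## 1 Introduction

A client in a federation rarely holds enough data to fit a high-dimensional model. PFL lets it borrow knowledge from other clients while keeping a model of its own. Tang, Guo and Guo [2022] observed that borrowing through one global model can do harm when the clients belong to several latent contexts. Their method, *CGPFL*, keeps $K$ models on the server and regularizes each client toward the nearest one.

Two questions remain. The first is whether every context is actually protected. A group holding one percent of the clients can be served badly with little effect on the average, and the server does not know who belongs to it. The second is how much computation the best personalization–generalization trade-off requires. Finding the best $K$ shared models contains $k$-means as a special case, and the convergence analysis of *CGPFL* concerns stationary points.

We address both questions through *coalition stability*. Let any group of clients leave the federation and adopt one common model, chosen with unlimited data and computation. We require that a group of mass above $\alpha$ cannot all gain more than $\varepsilon$. This involves no choice of $K$ and covers all groups at once.

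Our server never searches for such groups. It trains a local optimizer so that, against any fixed model, the regret is dominated by a sum whose terms are almost uncorrelated up to order $p$. Such a sum obeys the same $p$-th moment bound as a martingale.

Our contributions are as follows. The upper bounds assume convex losses, a bounded domain, sub-exponential gradients and $n\ge\mathrm{polylog}(1/\alpha)$.

- We design *CSPFL*, which is stable at $\varepsilon=h\sqrt{\log(1/\alpha)/n}$ at cost $\mathrm{poly}(d,n)\,\alpha^{-O(\log n/\log h)}$. It needs no separation, no initialization and no similarity between client distributions. The number of training clients is nearly linear in $d$.
- One run competes with the global optimum of the population *CGPFL* objective, for all $K$ and all regularization weights simultaneously. Gains on one client are not allowed to offset losses on another.
- For $\mu$-strongly convex losses, a restarted version reaches $\varepsilon=O(\log(1/\alpha)/(\mu n))$ at cost $\mathrm{poly}(d)\,\alpha^{-O(\log n)}$.
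- Both statistical rates are optimal. In the statistical query model, and in the parameter range of Corollary 5.3, the exponent $\log n/\log h$ is optimal for $h\ge\log n$. For smaller $h$ it is optimal up to a factor $\log\log n$.

## 2 Related Work

Clustered federated learning fits $K$ shared models [Ghosh et al., 2020; Mansour et al., 2020]. Mansour et al. prove a uniform convergence bound with a term $\sqrt{\log K/n}$, and Maurer et al. [2013] obtain the same term for dictionaries of $K$ atoms. Turning these bounds into risk guarantees requires solving a non-convex problem globally.

The closest efficient methods concern linear regression. For mixtures with Gaussian covariates, Kong et al. [2020a] use tasks with about $\sqrt K$ samples. Kong et al. [2020b] reach $\log K$ samples in time $K^{O(\log K)}$. Jain et al. [2023] recover every subpopulation of mass $\alpha$ from batches of size about $\min\{\sqrt K,\alpha^{-1/2}\}$, provided that its members have nearly the same distribution. Recent polynomial-time algorithms for Gaussian mixtures [Do and Dao, 2026] also rely on a generative model. We assume no such model.

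Our notion of stability adapts the blocking coalitions of proportionally fair clustering [Chen et al., 2019] and stable committee selection [Jiang et al., 2020]. The latter work shows that, among finitely many candidates, a stable list of size $O(1/\alpha)$ exists. Our concern is to obtain stability efficiently, in high dimension, from a few noisy samples per client. Donahue and Kleinberg [2021] study other coalition concepts in federated learning.

Several tools are borrowed:

- The outer loop is Blackwell approachability [Blackwell, 1956], with the lifting of Abernethy et al. [2011] and the normal-vector correction of Cutkosky and Orabona [2018].
- Nested projections of moment tensors come from Liu and Li [2022] and Diakonikolas and Kane [2024]. Their tensors are sums of a few rank-one terms. Ours come from an adaptive process and need not have low rank, so we combine their projections with the resampling idea of Goldreich and Levin [1989].
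- Tail bounds through elementary symmetric polynomials go back to Schmidt et al. [1995].
- The query lower bound plants a $p$-wise independent distribution, as in Feldman et al. [2018].

## 3 Problem Formulation

Clients $i$ are drawn from an unknown population $\mathcal P$. Client $i$ has i.i.d. samples from a distribution $D_i$, and its risk is $f_i(\theta)=\mathbb E_{z\sim D_i}\ell(\theta;z)$. Models lie in a closed convex subset $\Theta$ of the unit ball of $\mathbb R^d$.

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and $\|X\|_{L^j}=(\mathbb E|X|^j)^{1/j}$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

**Assumption 1** (convexity). *Each $f_i$ is convex on $\Theta$. From a sample $z$ the client can compute $g(\theta;z)$, whose mean $\bar g_i(\theta)$ is a subgradient of $f_i$ at $\theta$.*

**Assumption 2** (sub-exponential gradients). *For each client, each $\theta\in\Theta$, each unit vector $v$ and each even $j\ge2$, we have $\|\langle g(\theta;z),v\rangle\|_{L^j}\le j/2$.*

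After rescaling, this covers logistic, hinge and squared losses with sub-Gaussian data. It gives $\|\bar g_i\|\le1$. A single stochastic gradient can still have norm $\sqrt d$, so training alone can require order $d$ samples.

A *rule* is a randomized map from $n$ samples of a client to a model $\hat\theta_i\in\Theta$. The server learns a rule from independently drawn training clients, each of which participates once with at most $2n$ samples. Fixed federations are treated in Corollary 4.4.

Running time is counted in real arithmetic with exact eigendecompositions. We assume an oracle for maximizing $\langle b,\theta\rangle-a\|\theta\|^2/2$, $a\ge0$, over $\Theta$. In Section 4.4 the oracle works over $\Theta$ intersected with a ball.

**Definition 1** (coalition stability). *A rule is $(\alpha,\varepsilon)$-stable if*
$$\Pr\big[f_i(\hat\theta_i)>f_i(\omega)+\varepsilon\big]\le\alpha\qquad\text{for every }\omega\in\Theta .$$
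*The probability is over $i\sim\mathcal P$, its samples and its coins.*

## 4 Design of *CSPFL*

### 4.1 *CSPFL*: Algorithm

Fix an even degree $p\le n$ and a horizon $T\le n$, and put $J=9n^{5p}$. Let $\mathcal S_t$ be the family of sets $S\subseteq[t]$ with $t\in S$ and $|S|\le p$. The rule is specified by tensors $A_S^m\in(\mathbb R^{d'})^{\otimes|S|}$ for $m\in[J]$.

Each client holds a matrix $L\in\mathbb R^{d'\times(d+1)}$ of operator norm at most one. The basic version has $T=n$ and $L=I$. In Section 4.4, the matrix $L$ and the domain depend on the client's earlier data.

> **Algorithm 1: client.** Draw $m_1,\dots,m_T$ independently and uniformly from $[J]$. For $t=1,\dots,T$:
>
> 1. Contract each $A_S^{m_t}$, $S\in\mathcal S_t$, with the vectors $V_\tau$, $\tau\in S\setminus\{t\}$, in time order, leaving the last index free. Let $W_t$ be the sum of the results, and write $L^\top W_t=(a,b)\in\mathbb R\times\mathbb R^d$.
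> 2. Choose $\theta_t\in\arg\max_{\theta\in\Theta}\{\langle b,\theta\rangle-a_+\|\theta\|^2/2\}$. Set $y_t=b-a_+\theta_t$ and $\nu_t=y_t/\|y_t\|$, with $\nu_t=0$ if $y_t=0$.
> 3. Using a fresh sample $z_t$, set
> $$G_t=g(\theta_t;z_t)+\nu_t,\qquad U_t=\tfrac15\big(\langle G_t,\theta_t\rangle+2\cdot\mathbf 1\{a<0\},\,-G_t\big),\qquad V_t=LU_t .$$
>
> Return $\hat\theta=\frac1T\sum_t\theta_t$.

The server trains one step at a time. It uses the procedure *Sketch* of Lemma A.2, which estimates a moment tensor in compressed form.

> **Algorithm 2: server.** For $t=1,\dots,T$, set $A_S^1=0$ for all $S\in\mathcal S_t$. Then, for $m=1,\dots,J$:
>
> 1. Fresh clients run Algorithm 1 through step $t$, with $m_t$ fixed to $m$.
> 2. For each $S\in\mathcal S_t$, *Sketch* with accuracy $1/J$ returns an estimate $\widehat{\mathcal T}_S^m$ of $\mathcal T_S^m=\mathbb E\bigotimes_{\tau\in S}V_\tau$.
> 3. Set $A_S^{m+1}=A_S^m+\widehat{\mathcal T}_S^m$.

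The server needs only averages of bounded client statistics. No tensor is stored in full.

### 4.2 Convergence Analysis

**Theorem 4.1** (convergence of *CSPFL*). *Under Assumptions 1 and 2, Algorithm 2 uses $M=d'\,n^{O(p)}\log(d'/\delta)$ clients and time polynomial in $M$. With probability at least $1-\delta$, the trained rule satisfies*
$$\Big|\mathbb E\prod_{t\in S}\langle V_t,u\rangle\Big|\le3\sqrt{n^p/J}=n^{-2p}$$
*for all $\|u\|\le1$ and all $S\subseteq[T]$ with $1\le|S|\le p$.*

**Remark 4.1.** The tensors have up to $(d')^p$ entries, yet the exponent of the dimension in the cost does not depend on $p$. The proof is in Appendix A.

### 4.3 Generalization Error

**Theorem 4.2** (generalization error of *CSPFL*). *Suppose that Assumptions 1 and 2 hold and $n\ge p^3$. Run the basic version. With probability at least $1-\delta$ over training, there is a random vector $Z\in\mathbb R^{1+d}$, determined by the client and its run, such that*
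$$f_i(\hat\theta_i)-f_i(\theta)\le\langle Z,(1,\theta)\rangle\qquad\text{for all }\theta\in\Theta, \tag{1}$$
$$\|\langle Z,u\rangle\|_{L^j}\le C\sqrt{j/n}\qquad\text{for all }\|u\|\le1\text{ and even }j\le p. \tag{2}$$
*In particular, for all $\omega\in\Theta$, $\varepsilon>0$ and even $j\le p$,*
$$\Pr\big[f_i(\hat\theta_i)>f_i(\omega)+\varepsilon\big]\le\Big(\frac{Cj}{n\varepsilon^2}\Big)^{j/2}. \tag{3}$$

**Remark 4.2.** If $n\varepsilon^2\le p$, the best $j$ in (3) gives $Ce^{-cn\varepsilon^2}$. This is the form of guarantee a client would obtain if it were handed $\omega$ and tested it on $n$ samples. Here one rule achieves it for every $\omega$.

**Corollary 4.3** (cost of stability). *Under Assumptions 1 and 2, let $\Lambda=\log(1/\alpha)\ge1$, $n\ge(4\Lambda)^3$ and $h\ge C$. With probability at least $1-\delta$, CSPFL learns an $(\alpha,h\sqrt{\Lambda/n})$-stable rule from*
$$d\log(2d/\delta)\;n^{O(1)}\,\alpha^{-O(\log n/\log h)}$$
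*clients, in time polynomial in this number.*

**Corollary 4.4** (latent contexts). *In the setting of Theorem 4.2, and on its event, the following hold for every even $j\le p$.*

*(i) For every group $\mathcal A$ of clients with mass at least $\alpha$, and every $\omega\in\Theta$,*
$$\mathbb E\big[(f_i(\hat\theta_i)-f_i(\omega))_+\mid i\in\mathcal A\big]\le C\alpha^{-1/j}\sqrt{j/n}.$$

*(ii) For every $K$, every $\lambda>0$ and all $\omega_1,\dots,\omega_K$ in the unit ball,*
$$\mathbb E\Big(f_i(\hat\theta_i)-\inf_{\theta\in\Theta,\ \omega\in\mathrm{conv}\{\pm\omega_k\}}\Big\{f_i(\theta)+\frac\lambda2\|\theta-\omega\|^2\Big\}\Big)_+\le CK^{1/j}\sqrt{\frac jn}+\frac{Cd}{\lambda n}.$$

*(iii) Moreover, take any $N\ge M^2/\delta$ fixed clients with $3n$ samples each. With overall probability at least $1-3\delta$, their realized models satisfy, for all $\omega\in\Theta$ and $\varepsilon>0$,*
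$$\frac1N\#\{i:f_i(\hat\theta_i)>f_i(\omega)+\varepsilon\}\le\Big(\frac{Cj}{n\varepsilon^2}\Big)^{j/2}+C\sqrt{\frac{d+\log(1/\delta)}N}.$$

**Remark 4.3.** The benchmark in (ii) is at most the per-client *CGPFL* objective, evaluated on the true risk. The algorithm is given neither $K$ nor $\lambda$. For every $K\le e^p$, a suitable $j$ makes the first term $O(\sqrt{\log(2K)/n})$, so the number of contexts does not have to be selected. The proofs are in Appendix B.

### 4.4 *CSPFL-SC*: The Strongly Convex Improvement

Suppose that, for some $0<\mu\le1$, every client satisfies
$$f_i(\theta')\ge f_i(\theta)+\langle\bar g_i(\theta),\theta'-\theta\rangle+\tfrac\mu2\|\theta'-\theta\|^2\qquad(\theta,\theta'\in\Theta). \tag{4}$$
As in Hazan and Kale [2014], we restart on shrinking balls. The difficulty is that each client has its own ball, so a fixed $\omega$ lies in a different direction for each client. We resolve this by placing kernel features of the center in $L$.

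**Theorem 4.5.** *Suppose that Assumptions 1 and 2 and (4) hold, and that $n\ge7p^4$. Given $\mu$ and $\varepsilon$, CSPFL-SC uses $\mathrm{poly}(d,n^p,\log(1/\delta))$ clients and time. With probability at least $1-\delta$, it learns a rule that is*
$$\Big(\big(Cp/(\mu n\varepsilon)\big)^{p/2},\ \varepsilon\Big)\text{-stable}.$$

**Remark 4.4.** Taking $p=2\lceil\log(1/\alpha)\rceil$ gives stability at $\varepsilon=O(\log(1/\alpha)/(\mu n))$ for $\alpha\le1/e$. The competitor $\omega$ need not be close to optimal for any client. The construction and proof are in Appendix B.3.

## 5 Lower Bounds

### 5.1 Statistical Optimality

The following is a standard hypercube argument.

**Proposition 5.1.** *Let $1\le m\le n$ and $0\le\mu\le1$. There is a population in dimension $m$, satisfying Assumptions 1 and 2 and (4), for which no rule is $(\alpha,\varepsilon)$-stable when*
$$\alpha<\frac{2^{-m}}{20},\qquad\varepsilon<\frac1{60}\min\Big\{\sqrt{\frac mn},\frac m{3\mu n}\Big\}.$$

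Thus neither rate can be improved, even when the population is known.

### 5.2 Computational Optimality

A *statistical query* (SQ) learner [Kearns, 1998] adaptively asks $Q$ queries. A query is a $[-1,1]$-valued function of a client's distribution, and the answer is its population mean up to error $\tau$. This includes averages of bounded statistics of any number of local samples. The learner outputs an arbitrary rule, and its *complexity* is $Q/\tau$. The basic version of *CSPFL* is an SQ learner of complexity $\mathrm{poly}(d,n^p)$.

**Theorem 5.2.** *Let $n\ge2^{16}$, $1\le p\le k\le n^{1/4}-1$ and $K\ge2(ek/p)^p$ be integers. Put $\varepsilon_0=\frac1{128}\sqrt{k/(n\log n)}$. There is a family of populations with linear losses on*
$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le1,\ \|\theta\|_1\le\sqrt k\},\qquad d\le n,$$
*which satisfy Assumptions 1 and 2 and have the following property. For every SQ learner of complexity at most $n^{p/4}/4$, there are a population in the family and valid answers such that, with probability above $1/2$:*

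- *the average risk of the output exceeds that of the best $K$ shared models by at least $2\varepsilon_0$;*
- *the output is not $(1/(8K),\varepsilon_0)$-stable.*

**Corollary 5.3** (the price of stability). *Let $n\ge C$, $C\le h\le n^{1/20}$ and $50\log(h\log n)\le\Lambda\le n^{1/10}$, where $\Lambda=\log(1/\alpha)$. Consider populations satisfying Assumptions 1 and 2 in dimension at most $n$. The worst-case SQ complexity of learning an $(\alpha,h\sqrt{\Lambda/n})$-stable rule with probability $2/3$ lies between*
$$\tfrac14\,\alpha^{-c\log n/\log(h\log n)}\qquad\text{and}\qquad\alpha^{-C\log n/\log h}.$$
*For $h\ge\log n$, it is $\alpha^{-\Theta(\log n/\log h)}$.*

**Remark 5.1.** In this range, losing a factor $n^\gamma$ in accuracy costs $\alpha^{-\Theta(1/\gamma)}$. Taking $\alpha=1/n$ shows that no SQ learner of polynomial complexity comes within a polylogarithmic factor of the minimax rate. By Theorem 5.2, the obstruction is already present for the average risk against $K$ shared models. The proofs are in Appendix C.

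## 6 Conclusion

For convex losses with sub-exponential gradients, a federation can protect every sufficiently large latent context at the minimax rate without identifying any context. In the SQ model, over the stated range, we also determined how computation trades against accuracy.

Some limits remain. A factor $\log\log n$ separates the two exponents when $h$ is constant. The computational lower bound concerns SQ learners on a constrained domain, and we do not know whether it holds on the Euclidean ball. The polynomials in our bounds have large degree, and non-convex losses are not covered.

## A Analysis of Convergence

### A.1 The Local Iterates

Let $\mathcal F_0$ contain the client's identity, its earlier data and all its coins. Let $\mathcal F_t$ also contain $z_1,\dots,z_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then $W_t,\theta_t,\nu_t$ are $\mathcal F_{t-1}$-measurable. Put $\bar g_t=\bar g_i(\theta_t)$.

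**Lemma A.1.** *For any choice of tensors:*

1. *$\mathbb E_{t-1}\langle V_t,W_t\rangle\le0$.*
2. *$(\mathbb E_{t-1}|\langle U_t,x\rangle|^j)^{1/j}\le\|x\|\,j/2$ for even $j$ and $\mathcal F_{t-1}$-measurable $x$. In particular, $\mathbb E_{t-1}V_tV_t^\top\preceq I$.*
3. *$5\langle\mathbb E_{t-1}U_t,(1,\theta)\rangle\ge\langle\bar g_t,\theta_t-\theta\rangle$ for all $\theta\in\Theta$.*

*Proof.* We have
$$5\langle V_t,W_t\rangle=-\langle G_t,y_t\rangle+\min\{a,0\}\big(\langle G_t,\theta_t\rangle+2\big).$$
The first term has conditional mean $-\langle\bar g_t,y_t\rangle-\|y_t\|\le0$. The second has nonpositive conditional mean because $\|\bar g_t+\nu_t\|\le2$. This proves the first claim.

For $x=(x_0,x')$,
$$5\langle U_t,x\rangle=\langle G_t,x_0\theta_t-x'\rangle+2x_0\mathbf 1\{a<0\}.$$
Its conditional $L^j$ norm is at most $(\sqrt2(j/2+1)+2)\|x\|\le5\|x\|j/2$, which proves the second claim.

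For the third claim, take $x=(1,\theta)$. Optimality of $\theta_t$ gives $\langle\nu_t,\theta_t-\theta\rangle\ge0$. ∎

### A.2 Sketching an Adaptive Moment Tensor

Fix $S=\{t_1<\dots<t_q\}$. In this subsection, write $V_s$ for $V_{t_s}$, and put $\mathcal G_s=\mathcal F_{t_s}$ and $\mathcal G_0=\mathcal F_0$. Let $X_s=V_s\otimes\dots\otimes V_q$, $X_{q+1}=1$ and $\mathcal T=\mathbb EX_1$. Applying Lemma A.1(2) to one index at a time, starting from the last, gives
$$\mathbb E[X_sX_s^\top\mid\mathcal G_{s-1}]\preceq I,\qquad\text{and hence}\qquad\|\mathbb E[X_s\mid\mathcal G_{s-1}]\|\le1. \tag{5}$$

One client can produce two copies of $(V_s,\dots,V_q)$ that are independent given $\mathcal G_{s-1}$. It runs to that point once and continues twice with fresh samples.

A *chain* is a sequence of subspaces with $E_{q+1}=\mathbb R$ and $E_s\subseteq\mathbb R^{d'}\otimes E_{s+1}$. Let $P_s$ be the orthogonal projection onto $E_s$. We store an orthonormal basis of $E_s$ in the coordinates of $\mathbb R^{d'}\otimes E_{s+1}$. The identity
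$$P_sX_s=P_s(V_s\otimes P_{s+1}X_{s+1})$$
evaluates any tensor in $E_1$ on any product vector, in time polynomial in $q$, $d'$ and the dimensions of the chain. A contraction with one free index takes $d'$ such evaluations.

**Lemma A.2** (*Sketch*). *Take a chain with dimensions at most $w$, and let $\gamma\in(0,1]$ and $r=\lceil12q^2/\gamma^2\rceil$. Using $d'\,\mathrm{poly}(w,q,1/\gamma)\log(d'/\delta)$ clients and polynomial time, one can enlarge each $E_s$ by at most $r$ dimensions and find $\widehat{\mathcal T}$ in the new $E_1$, with $\|\widehat{\mathcal T}\|\le1$. With probability at least $1-\delta$,*
$$\|\widehat{\mathcal T}-P_1\mathcal T\|\le\gamma/2,\qquad|\langle\mathcal T-P_1\mathcal T,u^{\otimes q}\rangle|\le\gamma/2\quad\text{for all }\|u\|\le1 .$$

*Proof.* Process $s=q,\dots,1$. Once $E_{s+1}$ has been enlarged, define
$$Y=V_s\otimes P_{s+1}X_{s+1},\qquad\bar Y_s=\mathbb E[Y\mid\mathcal G_{s-1}],\qquad M_s=\mathbb E\,\bar Y_s\bar Y_s^\top .$$
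These live in dimension $D=d'\dim E_{s+1}$. By (5), $\operatorname{tr}M_s\le1$. If $Y'$ comes from the second continuation, then $M_s=\mathbb E\,YY'^\top$.

*Estimating $M_s$.* A client reports
$$H=\tfrac12(YY'^\top+Y'Y^\top)\,\mathbf 1\{\|Y\|\|Y'\|\le2rD\}.$$
Conditional independence and (5) give, for every unit $v$,
$$\mathbb E\|Y\|^2\|Y'\|^2\le D^2,\qquad\mathbb E\langle Y,v\rangle^2\langle Y',v\rangle^2\le1,\qquad\mathbb E\|Hv\|^2\le D.$$
Truncation occurs with probability at most $1/(4r^2)$. Cauchy–Schwarz then gives $\|\mathbb EH-M_s\|_{\rm op}\le1/(2r)$.

The matrix Bernstein inequality [Tropp, 2012] states that an average of $N$ i.i.d. centered symmetric $D\times D$ matrices, with norm at most $B$ and second moment at most $\sigma^2I$, has norm above $x$ with probability at most $2D\exp(-Nx^2/(2\sigma^2+2Bx/3))$. Here $B=4rD$ and $\sigma^2=D$. So $CDr^2\log(qD/\delta)$ reports give an average with $\|\widehat M_s-M_s\|_{\rm op}\le1/r$, except with probability $\delta/(2q)$.

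*Enlarging the chain.* Add the top $r$ eigenvectors of $\widehat M_s$ to $E_s$, or all of them if $D\le r$. The result is still a chain, because $E_{s+1}$ has only grown. Since $\lambda_{r+1}(M_s)\le1/r$, every $v\in\mathbb R^{d'}\otimes E_{s+1}$ orthogonal to the new $E_s$ satisfies
$$v^\top M_sv\le3\|v\|^2/r. \tag{6}$$

*Preserving product directions.* Let $\Delta_s=I\otimes P_{s+1}-P_s$, which is an orthogonal projection. Telescoping gives
$$I-P_1=\sum_{s=1}^qI^{\otimes(s-1)}\otimes\Delta_s .$$
Put $v_s=\Delta_su^{\otimes(q-s+1)}$. The $s$-th term contributes to $\langle\mathcal T-P_1\mathcal T,u^{\otimes q}\rangle$ the amount
$$\mathbb E\Big[\prod_{l<s}\langle V_l,u\rangle\cdot\langle X_s,v_s\rangle\Big]=\mathbb E\Big[\prod_{l<s}\langle V_l,u\rangle\cdot\langle\bar Y_s,v_s\rangle\Big].$$
The product over $l<s$ has $L^2$ norm at most one. By (6), the contribution is at most $\sqrt{3/r}$ in absolute value. The total is at most $q\sqrt{3/r}\le\gamma/2$.

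*Estimating $P_1\mathcal T$.* Let $D_1=\dim E_1$, so that $\mathbb E\|P_1X_1\|^2\le D_1$. Replacing $P_1X_1$ by zero when its norm exceeds $4D_1/\gamma$ changes its mean by at most $\gamma/4$. By Hoeffding's inequality in each coordinate, $\mathrm{poly}(D_1/\gamma)\log(2/\delta)$ clients estimate the truncated mean within $\gamma/4$, except with probability $\delta/2$. Projecting the estimate onto the unit ball does not increase its distance from $P_1\mathcal T$. ∎

All reports are polynomially bounded. Querying their entries with inverse-polynomial tolerance therefore implements *Sketch* in the SQ model.

### A.3 Proof of Theorem 4.1

For each $S$, start from the chain with $E_1=\dots=E_{|S|}=\{0\}$ and keep enlarging it across rounds. Then $A_S^m$ always lies in the current $E_1$. Assume that every call to *Sketch* succeeds, with $\gamma=1/J$. Since $\|A_S^m\|\le J$,
$$|\langle A_S^m,\widehat{\mathcal T}_S^m-\mathcal T_S^m\rangle|\le1 .$$

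Fix $t$. By Lemma A.1(1),
$$\sum_{S\in\mathcal S_t}\langle A_S^m,\mathcal T_S^m\rangle=\mathbb E\langle V_t,W_t\rangle\le0 .$$
Expanding the square shows that each round increases $\sum_{S\in\mathcal S_t}\|A_S^m\|^2$ by at most $3|\mathcal S_t|\le3n^p$. Hence $\|\sum_m\widehat{\mathcal T}_S^m\|\le\sqrt{3n^pJ}$ for each $S$.

Under the final rule, conditionally on $m_t=m$, the sequence $V_1,\dots,V_t$ has the same law as in round $(t,m)$. Therefore
$$\Big|\mathbb E\prod_{\tau\in S}\langle V_\tau,u\rangle\Big|=\Big|\frac1J\sum_m\langle\mathcal T_S^m,u^{\otimes|S|}\rangle\Big|\le\sqrt{\frac{3n^p}J}+\frac1J\le3\sqrt{\frac{n^p}J}.$$

There are $n^{O(p)}$ calls, and all chain dimensions are at most $rJ=n^{O(p)}$. Dividing $\delta$ among the calls gives the stated probability and costs. ∎

## B Proof of Generalization Bound

### B.1 From Correlations to Moments

Let $e_j(\xi)=\sum_{|S|=j}\prod_{t\in S}\xi_t$.

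**Lemma B.1.** *For $\xi\in\mathbb R^T$ and even $j\ge2$, put $\Sigma=\sum_t\xi_t$ and $\rho=\max\{\sqrt j\|\xi\|,\,j\|\xi\|_\infty\}$. Then*
$$\Sigma^j\le2^jj!\,e_j(\xi)+(25\rho)^j .$$

*Proof.* We may assume $\Sigma\ge0$ and $\rho>0$.

Suppose first that $\Sigma\ge4\rho$. We show by induction that $l\,e_l\ge(\Sigma/2)e_{l-1}>0$ for $l\le j$. The case $l=1$ is clear. Newton's identity reads
$$l\,e_l=\sum_{m=1}^l(-1)^{m-1}e_{l-m}\sum_t\xi_t^m .$$
The induction hypothesis gives $0<e_{l-m}\le(2j/\Sigma)^{m-1}e_{l-1}$. Thus
$$|l\,e_l-\Sigma e_{l-1}|\le e_{l-1}\frac{2j\|\xi\|^2}\Sigma\sum_{m\ge0}\Big(\frac{2j\|\xi\|_\infty}\Sigma\Big)^m\le\frac{4\rho^2}\Sigma e_{l-1}\le\frac\Sigma4e_{l-1}.$$
This completes the induction, and $j!\,e_j\ge(\Sigma/2)^j$ follows.

Now suppose that $\Sigma<4\rho$. For complex $z$,
$$\Big|\prod_t(1+z\xi_t)\Big|\le\exp\big(|z|\Sigma+|z|^2\|\xi\|^2/2\big).$$
Cauchy's estimate on the circle $|z|=j/(4\rho)$ gives $j!\,|e_j|\le(4\rho)^je^{33j/32}\le(12\rho)^j$. The claim follows from $4^j+24^j\le25^j$. ∎

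**Lemma B.2.** *Let $j$ be even and $T\ge j^3$. Let $\xi_t$ be adapted, with $(\mathbb E_{t-1}|\xi_t|^l)^{1/l}\le\kappa l/2$ for $l\in\{2,j\}$, where $\kappa$ is bounded and $\mathcal F_0$-measurable. If $|\mathbb E\prod_{t\in S}\xi_t|\le\eta$ whenever $|S|=j$, then*
$$\Big\|\sum_t\xi_t\Big\|_{L^j}\le2T\eta^{1/j}+C\sqrt{jT}\,\|\kappa\|_{L^j}.$$

*Proof.* We have $j!\,\mathbb Ee_j\le T^j\eta$. By Lemma B.1, it remains to bound $\|\rho\|_{L^j}$. Condition on $\mathcal F_0$ and rescale so that $\kappa=1$. Then $\mathbb E\|\xi\|_\infty^j\le Tj^j$.

Put $q=j/2$ and $B=T+j^3T^{1/q}$. For $x\ge0$, considering the cases $x\le1/q$ and $x>1/q$ gives
$$(1+x)^q\le1+2qx+((q+1)x)^q .$$
Hence $\mathbb E_{t-1}(1+\xi_t^2/B)^q\le1+(j+1)/T$. Since $\|\xi\|^2\le B\prod_t(1+\xi_t^2/B)$, we obtain $\mathbb E\|\xi\|^j\le B^qe^{j+1}$. Therefore
$$\|\rho\|_{L^j}\le C\big(\sqrt{jT}+j^2T^{1/j}\big)\le C\sqrt{jT}.$$
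The last step uses $T^{1/2-1/j}\ge j^{3/2-3/j}\ge j^{3/2}/4$. ∎

### B.2 Proofs of Theorem 4.2 and Its Corollaries

Define $Z=(Z_0,Z')=\frac5T\sum_t\mathbb E_{t-1}U_t$. Lemma A.1(3) gives
$$\frac1T\sum_t\langle\bar g_t,\theta_t-\theta\rangle\le\langle Z,(1,\theta)\rangle\qquad(\theta\in\Theta). \tag{7}$$
Convexity now yields (1).

Fix $\|u\|\le1$ and put $\kappa=\|L^\top u\|$. Apply Lemma B.2 twice:

- to $\xi_t=\langle V_t,u\rangle$, with $\eta=n^{-2p}$ from Theorem 4.1;
- to the martingale differences $\xi_t-\mathbb E_{t-1}\xi_t$, with $\eta=0$ and $2\kappa$ in place of $\kappa$.

Subtracting the two sums gives, for $p^3\le T\le n$ and even $j\le p$,
$$\|\langle Z,L^\top u\rangle\|_{L^j}\le10n^{-2}+C\sqrt{j/T}\,\|\kappa\|_{L^j}. \tag{8}$$
With $L=I$ and $T=n$, this is (2). Markov's inequality gives (3). ∎

*Proof of Corollary 4.3.* Take $j=p=2\lceil\Lambda/\log h\rceil\le4\Lambda$. For $h\ge C$, the right side of (3) is at most $h^{-p/2}\le\alpha$. Also, $n^p\le n^2\alpha^{-2\log n/\log h}$. ∎

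*Proof of Corollary 4.4.* Part (i) follows from (1), (2) and Hölder's inequality.

For (ii), every admissible pair $(\theta,\omega)$ satisfies
$$\langle Z,(1,\theta)\rangle\le|Z_0|+\max_k|\langle Z',\omega_k\rangle|+\frac\lambda2\|\theta-\omega\|^2+\frac{\|Z'\|^2}{2\lambda}.$$
Bound the maximum by the $\ell_j$ norm and use (2). Summing (2) with $j=2$ over coordinates gives $\mathbb E\|Z'\|^2\le Cd/n$.

For (iii), let $\mathcal P$ be uniform on the $N$ clients. The $M$ training draws are distinct except with probability $M^2/N\le\delta$. In that case, $2n$ samples per client reproduce training with fresh data. Each client runs the rule on its other $n$ samples, so the vectors $Z$ of different clients are independent given the rule.

By (1), a client beaten by $\omega$ by more than $\varepsilon$ has its vector in the halfspace $\{x:\langle x,(1,\omega)\rangle>\varepsilon\}$. By (2), the average probability of this halfspace is at most the right side of (3). Halfspaces in $\mathbb R^{d+1}$ have VC dimension $d+2$. The VC inequality, whose proof needs only independence, bounds all empirical deviations by $C\sqrt{(d+\log(1/\delta))/N}$ with probability $1-\delta$. ∎

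### B.3 Proof of Theorem 4.5

We may assume $\varepsilon\ge1/(\mu n)$, since otherwise the claim is trivial. Set
$$\varepsilon_e=16^e\varepsilon,\qquad R_e=\min\{2,8\sqrt{\varepsilon_e/\mu}\},\qquad T_e=\lfloor n/2^{e+1}\rfloor .$$
Let $\bar e$ be the least $e\ge0$ with $R_e=2$. Then $4^{\bar e}\le\sqrt n$. For $e\le\bar e$, it follows that $T_e\ge n^{3/4}/4\ge p^3$. Also $R_e\ge n^{-1/2}$ and $\sum_eT_e\le n$.

The epochs are run, and trained, in the order $e=\bar e,\dots,0$, starting from any point of $\Theta$. We divide $\delta$ among them.

*One epoch.* Let $\theta^\circ$ be the previous output and $R=R_e$. Run Algorithm 1 for $T_e$ steps on the loss $f_i(\theta^\circ+Rv)/R$, over the domain $\{v:\|v\|\le1,\ \theta^\circ+Rv\in\Theta\}$. Assumptions 1 and 2 are preserved. Let $\theta^e$ be the output in the original coordinates. By (4) and (7), every $\theta\in\Theta$ within distance $R$ of $\theta^\circ$ satisfies
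$$f_i(\theta^e)-f_i(\theta)+\tfrac\mu2\|\theta^e-\theta\|^2\le Y(\theta):=RZ_0+\langle Z',\theta-\theta^\circ\rangle. \tag{9}$$

*Choice of $L$.* By Rahimi and Recht [2007, Claim 1], the server can sample a unit-norm feature map $\phi$ of dimension $O(dR^{-2}\log(dn/\delta))$ such that, except with probability $\delta/(2n)$,
$$\big|\langle\phi(x),\phi(x')\rangle-\exp(-\|x-x'\|^2/2R^2)\big|\le R/8$$
for all $x,x'$ in the unit ball. Define $B$ by $B^\top(x_0,x')=(Rx_0,\,x'-x_0\theta^\circ)$, so that $\|B\|_{\rm op}^2\le6$. For $x=(x_0,x')$, put
$$Lx=\tfrac13\big(x_0,\ \phi(\theta^\circ)\otimes Bx\big).$$
Then $\|L\|_{\rm op}\le1$.

Fix $\omega\in\Theta$ and let $\hat k=\langle\phi(\theta^\circ),\phi(\omega)\rangle$. The vector $u=(0,\phi(\omega)\otimes(1,\omega))/\sqrt2$ does not depend on the client, has norm at most one, and satisfies
$$L^\top u=\frac{\hat k}{3\sqrt2}\,(R,\ \omega-\theta^\circ).$$
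The kernel approximation gives $|\hat k|(R+\|\omega-\theta^\circ\|)\le3R$ for every client. It also gives $\hat k\ge1/3$ when $\|\omega-\theta^\circ\|\le R$. Applying (8) to this $u$ and to the first coordinate vector yields
$$\big\|Y(\omega)\mathbf 1\{\|\omega-\theta^\circ\|\le R\}\big\|_{L^p}+\|Y(\theta^\circ)\|_{L^p}\le CR\sqrt{p/T_e}.$$
Both random variables are thus at most $\varepsilon_e$ in every epoch, except with probability
$$2\sum_e\Big(\frac{CR_e\sqrt{p/T_e}}{\varepsilon_e}\Big)^p\le\sum_e\Big(\frac{Cp\,8^{-e}}{\mu n\varepsilon}\Big)^{p/2}\le\Big(\frac{Cp}{\mu n\varepsilon}\Big)^{p/2}.$$

*Combining the epochs.* Assume that these bounds hold. The first ball contains $\omega$. Let $e$ be the last epoch in time whose ball contains $\omega$. By (9),
$$f_i(\theta^e)-f_i(\omega)+\tfrac\mu2\|\theta^e-\omega\|^2\le\varepsilon_e .$$
If $e=0$, we are done. Otherwise $\|\theta^e-\omega\|>R_{e-1}$ and $\mu R_{e-1}^2/2=2\varepsilon_e$, so $f_i(\theta^e)\le f_i(\omega)-\varepsilon_e$. By (9) with $\theta=\theta^\circ$, the remaining epochs raise the risk by at most $\sum_{e'<e}\varepsilon_{e'}\le\varepsilon_e$. Hence $f_i(\theta^0)\le f_i(\omega)$. ∎

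## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 5.1

Put $s=n^{-1/2}$, $\rho=\min\{m^{-1/2},s/(3\mu)\}$ and $\Theta=[-\rho,\rho]^m$. A client is a uniform $y\in\{\pm1\}^m$, with samples $z\sim\mathcal N(sy,I)$ and loss $-\langle z,\theta\rangle/3+\mu\|\theta\|^2/2$. Assumption 2 holds because $s\sqrt m\le1$ and a standard Gaussian has $L^j$ norm at most $\sqrt{j/2}$ for even $j$.

The client's optimum is $\rho y$. Each coordinate with $y_l\hat\theta_l\le0$ adds at least $s\rho/6$ to the excess risk. This event has probability at least $\Phi(-1)>0.15$, the Bayes error for $y_l$. So, with probability at least $1/20$, it occurs in at least $m/10$ coordinates. Averaging over the $2^m$ optima, one of them beats the rule by at least $ms\rho/60$ with probability at least $2^{-m}/20$. ∎

### C.2 Proof of Theorem 5.2

*The contexts.* Choose $r$ with $K/2<2^r\le K$. Greedily pick $v_1,\dots,v_k\in\mathbb F_2^r$ so that none is a sum of fewer than $p$ earlier ones. This is possible because at most $(ek/p)^p<2^r$ vectors are excluded at each step. Any $p$ of the chosen vectors are linearly independent. For uniform $x\in\mathbb F_2^r$, the word $((-1)^{\langle x,v_l\rangle})_{l\le k}$ therefore has $p$-wise independent uniform signs. It takes at most $K$ values.

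*The populations.* Split $d=kw$ coordinates into $k$ groups of size $w=\lceil k\sqrt n\rceil$. Then $d\le n$. Let $\pi$ select one coordinate from each group. Under $\mathcal P_\pi$, a client $y\in\{\pm1\}^d$ carries a random word on the selected coordinates and independent uniform signs elsewhere. Under $\mathcal P_0$, the vector $y$ is uniform.

Samples are $z\sim\mathcal N(sy,I)$ with $s=1/(16\sqrt{n\log n})$, and the loss is $-\langle z,\theta\rangle/2$. Assumption 2 holds because $s\sqrt d\le1$.

Let $\omega(y)$ equal $y/\sqrt k$ on the selected coordinates and zero elsewhere. It lies in $\Theta$ and takes at most $K$ values under $\mathcal P_\pi$. For every $\theta\in\Theta$,
$$f_y(\theta)-f_y(\omega(y))=4\varepsilon_0\big(1-\langle y,\theta\rangle/\sqrt k\big)\in[0,8\varepsilon_0]. \tag{10}$$

*Queries reveal little.* For $\varphi:\{\pm1\}^d\to[-1,1]$, put $\Delta_\pi(\varphi)=\mathbb E_{\mathcal P_\pi}\varphi-\mathbb E_{\mathcal P_0}\varphi$. Fourier expansion and $p$-wise independence give
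$$|\Delta_\pi(\varphi)|\le\sum_{I\subseteq[k],\,|I|>p}|\hat\varphi(\pi(I))| .$$
For uniform $\pi$, the set $\pi(I)$ is uniform over a family of $w^{|I|}$ sets. These families are disjoint for different $I$. Cauchy–Schwarz and Parseval's identity yield
$$\mathbb E_\pi|\Delta_\pi(\varphi)|\le\Big(\sum_{l>p}\binom klw^{-l}\Big)^{1/2}\le n^{-p/4}. \tag{11}$$

*Local data are not enough.* For any rule, define $\psi(y)=\mathbb E[\langle y,\hat\theta\rangle\mid y]/\sqrt k\in[-1,1]$. Put $\varrho=s\sqrt n$ and $X=n^{-1/2}\sum_tz_t$. Under $\mathcal P_0$, the posterior mean of $y_l$ is $\tanh(\varrho X_l)$. Since $\|\hat\theta\|_1\le\sqrt k$,
$$\mathbb E_{\mathcal P_0}\psi\le\varrho\,\mathbb E\|X\|_\infty\le\varrho\big(\varrho+\sqrt{2\log2d}\big)\le\tfrac18 . \tag{12}$$

*The adversary.* Answer each query by its $\mathcal P_0$-mean whenever that answer is valid, and by its true mean otherwise. Fix the learner's coins, and consider the queries and output rule produced by the $\mathcal P_0$-answers. These do not depend on $\pi$.

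By (11), all these answers are valid for $\mathcal P_\pi$, except with probability $Qn^{-p/4}/\tau\le1/4$. Also, $|\Delta_\pi(\psi)|\le3/8$, except with probability $\frac83n^{-p/4}\le1/6$. By (12), the actual output then has $\mathbb E_{\mathcal P_\pi}\psi\le1/2$ with probability above $1/2$. Averaging over the coins, the same holds for some fixed $\pi$.

For such an output, the quantity in (10) has mean at least $2\varepsilon_0$. This proves the first claim. Being at most $8\varepsilon_0$, it exceeds $\varepsilon_0$ with probability at least $1/7$. One of the at most $K$ contexts therefore beats the rule by more than $\varepsilon_0$ with probability at least $1/(7K)$. This proves the second claim. ∎

### C.3 Proof of Corollary 5.3

The upper bound is Corollary 4.3 in its SQ form. The factor $\mathrm{poly}(d,n)$ is absorbed because $d\le n$ and $\Lambda\ge\log h$.

For the lower bound, put $b=\log(h\log n)\ge1$ and
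$$p=\Big\lfloor\frac\Lambda{50b}\Big\rfloor\ge\frac\Lambda{100b},\qquad k=\lceil2^{14}h^2\Lambda\log n\rceil,\qquad K=\Big\lfloor\frac1{8\alpha}\Big\rfloor .$$
For $n\ge C$, we have $1\le p\le k\le n^{1/4}-1$. Also $ek/p\le e^{16+3b}$, so $2(ek/p)^p\le2e^{\Lambda/2}\le K$.

Finally, $\varepsilon_0\ge h\sqrt{\Lambda/n}$ and $\alpha\le1/(8K)$. A rule with the required stability is thus $(1/(8K),\varepsilon_0)$-stable. By Theorem 5.2, learning it requires
$$Q/\tau>\tfrac14n^{p/4}\ge\tfrac14\alpha^{-\log n/(400b)} .\qquad∎$$
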